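# The Exact Price of the Horizon in Smooth Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data is needed to imitate a smooth policy over a long horizon. In the model of Le, Kang, Yue and Carr (2016), a non-expansive or contractive policy maps an exogenous context and its own previous action to the next action. The standard analysis multiplies the one-step error by the effective horizon $H$, so accuracy $\varepsilon$ in state dimension $d$ costs about $(H/\varepsilon)^d$ samples. We show that this horizon dependence is never optimal. For Euclidean smoothness the minimax sample complexity is $\Theta(H^{(d-1)/2}\varepsilon^{-d})$, and a single convex program attains it. For policies that are separately Lipschitz in context and action, we find the answer for every action norm, up to one logarithm: it is governed by the largest cap of the dual unit ball. For scalar actions and max-norm smoothness, the horizon costs nothing even without contraction. We also obtain matching bounds for interactive experts and, up to logarithms, for agnostic learning and for online prediction from one noisy demonstration.

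## 1. Introduction

A learned policy acts on the consequences of its own mistakes, so small errors can grow along a trajectory. Much of the theory of imitation learning measures this growth (Daumé III et al., 2009; Ross et al., 2011).

Le et al. (2016) proposed smoothness as a remedy. Their example is a broadcast camera that moves in response to player positions. For non-expansive policies, they bound the effect of a policy change by its size times the horizon $T$. For $\gamma$-contractions, $1/(1-\gamma)$ replaces $T$. However, regularizing each action toward the previous one pushes $\gamma$ toward 1. This leaves a basic question open: how much harder is it to imitate a smooth policy for many steps than to predict it for one?

The usual argument is wasteful because it uses the smoothness of only one of the two policies being compared. Suppose that $\pi$ and $\pi'$ are both 1-Lipschitz and agree at a point $q$. Then
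$$\|\pi(s)-\pi'(s')\|\le\|s-q\|+\|q-s'\|.$$
If $q$ lies between the current states $s$ and $s'$, the gap between the trajectories does not grow, whatever the one-step error at $s$. It is therefore enough to learn the expert on a set that comes nearly between every two separated states. Such sets can be much smaller than a fine grid.

The contributions are as follows.

- We find the minimax number of demonstrations, expert queries and agnostic samples for smooth imitation. All three are governed by one explicit quantity (Theorem 5.5).
- We give a learner that solves one convex program and returns a deterministic stationary policy. For Euclidean actions and the geometries in the table below, it is optimal up to a constant.
- We show that ordinary behavior cloning is optimal up to logarithms, provided its output is smooth (Corollary 5.6).
- We find the minimax rate, up to one logarithm, for online prediction along a single noisy demonstration (Theorem 5.7).

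With $m$ context coordinates and $k$ action coordinates, the horizon multiplies the cost of one-step learning by the following factors.

| Smoothness in (context, action) | Action norm | Standard bound | Minimax factor |
|---|---|---|---|
| sum norm | $\ell_1$ or $\ell_\infty$ | $H^{m+k}$ | $H^{m+k-1}$, up to a logarithm |
| sum norm | Euclidean | $H^{m+k}$ | $H^{m+(k-1)/2}$ |
| Euclidean norm | Euclidean | $H^{m+k}$ | $H^{(m+k-1)/2}$ |
| max norm | scalar | $H^{m+1}$ | $1$ |

## 2. Problem Formulation

Fix $m,k\ge1$ and put $d=m+k$. Give $\mathbb R^m$ and $\mathbb R^k$ arbitrary norms. Their unit balls are the context space $\mathcal X$ and the action space $\mathcal A$. For $p\in[1,\infty]$, states carry the norm
$$\|(x,a)\|=(\|x\|^p+\|a\|^p)^{1/p}.$$

An *episode* is $\omega=(a_0,x_1,\dots,x_T)\in\mathcal A\times\mathcal X^T$. The *roll-out* of a policy $\pi$ on $\omega$ is $a_t=\pi(x_t,a_{t-1})$. We write $D_\omega(\pi,\pi')=\max_t\|a_t-a_t'\|$ for the distance between two roll-outs.

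All constants, including those in $O(\cdot)$ and $\asymp$, depend only on $d$. We assume $0<\varepsilon\le1/2$.

### 2.1 Smooth Policies and Their Complexity

**Definition 2.1 (Smooth policy class).** For $\gamma\in[1/2,1]$, let $\Pi$ consist of all $\gamma$-Lipschitz maps $\pi:\mathbb R^d\to\mathbb R^k$ with $\pi(\mathcal X\times\mathcal A)\subseteq\mathcal A$. The *effective horizon* is
$$H=1+\gamma+\dots+\gamma^{T-1}.$$

Note that $H\le T$ and $1-\gamma\le1/H$. For $p=1$, the definition is Stability Condition 1 ($\gamma=1$) or 2 ($\gamma<1$) of Le et al., together with Lipschitz dependence on the context. Larger $p$ gives a smaller class.

**Example 2.2.** Let $f$ be 1-Lipschitz with values in $\mathcal A$. For $\gamma=1$, the regularized policy $(f(x,a)+\lambda a)/(1+\lambda)$ of Le et al. belongs to $\Pi$ for every $\lambda\ge0$.

Let $\mathcal A^*$ be the dual unit ball. For a unit vector $u\in\mathbb R^k$, define the *cap*
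$$C_u=\{\phi\in\mathcal A^*:\phi(u)\ge1-1/H\}.$$
The complexity of the problem is
$$N=N(\varepsilon,H)=\varepsilon^{-d}\,H^{m/p}\,\kappa(H),\qquad \kappa(H)=H^k\sup_{\|u\|=1}\frac{\operatorname{vol}C_u}{\operatorname{vol}\mathcal A^*}.$$

**Proposition 2.3.** Every action norm satisfies $cH^{(k-1)/2}\le\kappa(H)\le H^{k-1}$. The Euclidean norm has $\kappa\asymp H^{(k-1)/2}$. The $\ell_1$ and $\ell_\infty$ norms have $\kappa\asymp H^{k-1}$.

We call the geometry *regular* in any of three cases:

- $p=1$, with any action norm;
- $p\le2$, with the Euclidean action norm;
- $k=1$, with any $p$.

The upper bounds hold in every geometry, and the lower bounds in every regular one. Put $\Lambda=1$ for Euclidean actions (which includes $k=1$), and $\Lambda=\log(H/\varepsilon)$ otherwise.

### 2.2 Forms of Supervision

Each quantity below is the least $n$ for which some learner meets the stated requirement. Learners may be randomized and may output arbitrary predictors of the action sequence.

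**Demonstrations, $n_{\rm demo}(\varepsilon,\alpha)$.** The learner sees $n$ i.i.d. episodes with the roll-outs of an expert $\pi^*\in\Pi$. For every expert and episode distribution, it must achieve $\Pr[D_\omega(\hat\pi,\pi^*)>\varepsilon]\le\alpha$. The probability covers both training and a fresh episode $\omega$.

**Interactive expert, $n_{\rm query}(\varepsilon)$.** The learner queries $\pi^*$ at $n$ adaptively chosen states. For every $\pi^*\in\Pi$, it must achieve $\sup_\omega D_\omega(\hat\pi,\pi^*)\le\varepsilon$ with probability at least $2/3$.

**Agnostic data, $n_{\rm agn}(\varepsilon)$.** The learner sees $n$ i.i.d. pairs $(\omega,y)$ from an arbitrary distribution, where $y\in\mathcal A^T$. With $L(\pi)=\mathbb E\frac1T\sum_t\|a_t-y_t\|$, it must achieve $\mathbb E L(\hat\pi)\le\inf_\Pi L+\varepsilon$.

## 3. Related Work

**Stability and compounding error.** The closest work is Le et al. (2016, Theorems 5.5 and 5.6). Their policy improvement bounds rest on the recursion behind
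$$D_\omega(\pi,\pi')\le H\sup_s\|\pi(s)-\pi'(s)\|.\tag{1}$$
Asadi et al. (2018) use the same recursion for Lipschitz models. Tu et al. (2022) and Pfrommer et al. (2022) convert one-step errors to trajectory errors through incremental stability. Lazzati et al. (2026) analyze compounding for 1-Lipschitz dynamics and policies. Applied to $\Pi$, inequality (1) asks for one-step accuracy $\varepsilon/H$, which gives the standard column of the table.

**Minimax results.** Rajaraman et al. (2020) and Foster et al. (2024) give sharp horizon bounds for tabular problems and for log-loss cloning. Their error measures are too strong for a deterministic nonparametric expert with continuous actions. Simchowitz et al. (2025) prove exponential lower bounds for continuous actions under unknown dynamics. Here the policy is itself the closed-loop map, so the learner can enforce stability.

**Learning dynamical systems.** Ziemann et al. (2022) study nonparametric one-step estimation. Pan et al. (2024) compute the metric entropy of fading-memory systems. Dogariu et al. (2025) give instance-dependent prediction bounds for autonomous non-expansive systems.

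**Contributions in context.** To our knowledge, neither the improvement over $H^d$ nor the matching lower bounds were known. Several ingredients are borrowed or have precedents.

- Square-root error estimates that use the contractivity of two evolutions are classical for nonlinear semigroups (Crandall and Liggett, 1971).
- The fences of Section 4 are finite relatives of dense forests (Solomon and Weiss, 2016).
- The leave-one-out argument for convex programs is due to Calafiore and Campi (2005).
- Online prediction by mixing over a cover follows Yang and Barron (1999).

## 4. Learning Algorithm

**Definition 4.1 (Fence).** A finite set $Q\subset\mathbb R^d$ is an *$\varepsilon$-fence* if, for all $x\in\mathcal X$ and $a,b\in\mathcal A$,
$$\min_{q\in Q}\big(\|(x,a)-q\|+\|q-(x,b)\|\big)\le\max\{\|a-b\|,\varepsilon\}+\varepsilon/H.$$

Let $z=(z_q)_{q\in Q}$ assign a vector in $\mathbb R^k$ to each point of $Q$. A sequence of actions in $\mathcal A$ on an episode *respects* $z$ if
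$$\|a_t-z_q\|\le\gamma\,\|(x_t,a_{t-1})-q\|\qquad\text{for all }t,q.\tag{2}$$
Every roll-out of $\pi\in\Pi$ respects $\pi|_Q$.

> **Algorithm 1 (FENCE).**
> **Input:** $n$ demonstrations and an accuracy $\varepsilon$.
> 1. Build an $\varepsilon$-fence $Q$, and let $Z=\{\pi|_Q:\pi\in\Pi\}$.
> 2. Among the $z\in Z$ respected by every demonstration, find the one, $\hat z$, of least Euclidean norm.
>
> **Output:** any $\hat\pi\in\Pi$ with $\hat\pi|_Q=\hat z$.

**Convexity.** Deterministic interpolation of two policies preserves $\Pi$, so $Z$ is convex. It is compact by Arzelà–Ascoli. The constraints (2) are convex in $z$, and $\pi^*|_Q$ satisfies them. Hence $\hat z$ exists and is unique.

**Computation.** Suppose that the state norm is Euclidean, or that $k=1$. Composing the expert with projection onto $\mathcal A$ changes no roll-out, so we may replace $Z$ by
$$\{z\in\mathcal A^Q:\ \|z_q-z_{q'}\|\le\gamma\|q-q'\|\text{ for all }q,q'\}.$$
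Each such $z$ extends to a member of $\Pi$, by the Lipschitz extension theorems of Kirszbraun (1934) and McShane (1934) followed by projection. Line 2 becomes a second-order cone program of size polynomial in $n$, $T$ and $|Q|$. At run time it suffices to choose any action in $\mathcal A$ satisfying (2) for $\hat z$, which is a feasible convex problem in $k$ variables.

## 5. Theoretical Results

The proofs are in Appendix A.

### 5.1 Stability of Roll-outs

The first lemma replaces (1). Only errors on the fence are multiplied by $H$.

**Lemma 5.1 (Fences control roll-outs).** Let $Q$ be an $\varepsilon$-fence. On a common episode, suppose that $(a_t)$ respects $z$ and $(b_t)$ respects $z'$. Then
$$\max_t\|a_t-b_t\|\le2\varepsilon+H\max_{q\in Q}\|z_q-z'_q\|.$$

**Lemma 5.2 (Small fences).** There is an $\varepsilon$-fence $Q\subset2(\mathcal X\times\mathcal A)$ with $|Q|=O(\Lambda N)$.

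In the Euclidean case, the fence lies on $O(1/\varepsilon)$ hyperplanes, with spacing about $\varepsilon/\sqrt H$ in each. Using hyperplanes saves one dimension. The square root appears because a sideways detour lengthens a path only to second order.

**Corollary 5.3 (Entropy).** The class $\Pi$ can be partitioned into $\exp(O(\Lambda N\log(H/\varepsilon)))$ cells such that $\sup_\omega D_\omega(\pi,\pi')\le3\varepsilon$ whenever $\pi$ and $\pi'$ share a cell.

### 5.2 Hard Instances

Conversely, a smooth policy can store order $N$ bits, any one of which can be amplified into a visible change of trajectory.

**Lemma 5.4.** Suppose the geometry is regular and $\varepsilon\le\varepsilon_0(d)$. There are $M\ge\max\{2,cN\}$ episodes $\omega_1,\dots,\omega_M$ and policies $\pi_\theta\in\Pi$, $\theta\in\{0,1\}^M$, such that:

1. for each state $s$, the value $\pi_\theta(s)$ depends on at most one bit of $\theta$;
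2. the roll-out of $\pi_\theta$ on $\omega_j$ depends only on $\theta_j$;
3. its two possible versions are at least $20\varepsilon$ apart at every time $t\ge T/2$.

One action direction serves as a slowly decaying accumulator. The context and the other directions hold an address. The policy repeatedly reads the bit at that address and adds about $\varepsilon/H$ times that bit to the accumulator. Reading is compatible with smoothness because the policy contracts the address, which later contexts restore.

### 5.3 Sample Complexity

**Theorem 5.5 (Price of the horizon).** Let $0<\alpha\le1/8$. In every regular geometry and for $\varepsilon\le\varepsilon_0(d)$,
$$\begin{aligned}
cN/\alpha&\le n_{\rm demo}(\varepsilon,\alpha)\le C\Lambda N/\alpha,\\
cN&\le n_{\rm query}(\varepsilon)\le C\Lambda N,\\
cN&\le n_{\rm agn}(\varepsilon)\le CN\log^4(H/\varepsilon).
\end{aligned}$$
The upper bounds hold in every geometry. They are attained, respectively, by Algorithm 1, by non-adaptive queries, and by minimizing the empirical roll-out loss.

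Together with Proposition 2.3, this gives the table in Section 1. In the worst case, a whole demonstration is worth about as much as one well-placed query, although it labels $T$ states. Adapting the queries to the learner's behavior gains at most a factor $O(\Lambda)$.

The learner need not know about fences to benefit from them.

**Corollary 5.6 (Smooth behavior cloning).** Let $\rho\in(0,1)$ and
$$n\ge C\big(\Lambda N\log(H/\varepsilon)+\log(1/\rho)\big)/\alpha.$$
With probability at least $1-\rho$, every $\hat\pi\in\Pi$ that reproduces the $n$ demonstrations satisfies $\Pr_\omega[D_\omega(\hat\pi,\pi^*)>\varepsilon]\le\alpha$.

### 5.4 Online Prediction from One Demonstration

Let the action norm be Euclidean. An episode and an expert $\pi^*\in\Pi$ are fixed in advance, and $a_0$ is revealed. At time $t$ the learner sees $x_t$ and predicts $b_t$. It then observes $y_t=a_t+\xi_t$, where $a_t$ is the expert's action and the $\xi_t$ are independent standard Gaussian vectors. Let $R_T$ be the minimax value of $\frac1T\sum_t\mathbb E\|b_t-a_t\|^2$.

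**Theorem 5.7 (Online rate).** Put $\beta=m/p+(k-1)/2$ and
$$\varepsilon_T=\min\big\{T^{-1/(d+2+2\beta)},\ (H^\beta/T)^{1/(d+2)}\big\}.$$
For $T\ge T_0(d)$, we have $R_T\le C\varepsilon_T^2\log T$. If the geometry is regular, then also $R_T\ge c\varepsilon_T^2$.

For Euclidean non-expansive policies the rate is $T^{-2/(2d+1)}$. In that geometry, strict contraction improves the rate only once $H$ falls below about $T^{2/(2d+1)}$.

## 6. Conclusion

When expert and learner are both smooth, long-horizon imitation needs less data than the usual compounding bound suggests. In the geometries solved here, the exponent of the horizon ranges from $0$ to $d-1$ and is determined by the norm.

The bounds are worst-case and nonparametric, hence exponential in $d$. We use the two stability conditions of Le et al., and do not impose the curvature bound from which they derive them. We do not claim that the agnostic and online procedures are efficient. Matching lower bounds outside the regular geometries remain open.

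## A. Detailed Analysis and Proofs

We use four classical geometric facts.

- **John (1948).** A convex body in $\mathbb R^k$ has a unique inscribed ellipsoid $\phi+E$ of largest volume, where $E=-E$. The body is contained in $\phi+kE$.
- **Bronshtein and Ivanov (1975).** For $0<\delta\le1$, there are $O(\delta^{-(k-1)/2})$ unit vectors whose convex hull contains $(1-\delta/2)\mathcal A$.
- **Haussler and Welzl (1987), applied to ellipsoids.** For a probability measure on $\mathbb R^d$ and $0<\rho\le1/2$, some set of $O(\rho^{-1}\log(1/\rho))$ points meets every ellipsoid of measure at least $\rho$.
- **Helly.** If finitely many convex sets in $\mathbb R^D$ have empty intersection, then so do at most $D+1$ of them.

Unless stated otherwise, $\delta=1/H$.

### A.1 Proof of Proposition 2.3

By Brunn–Minkowski and symmetry, the volume of the section $\{\phi\in\mathcal A^*:\phi(u)=t\}$ is non-increasing in $|t|$. So $C_u$ has relative volume at most $\delta/2$, which gives $\kappa\le H^{k-1}$.

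Take the Bronshtein–Ivanov vectors $u_i$. A functional of dual norm at least $1-\delta/2$ satisfies $\max_i\phi(u_i)\ge(1-\delta/2)^2\ge1-\delta$. The caps $C_{u_i}$ therefore cover a shell of relative volume at least $\delta/2$. One of them has relative volume at least $c\delta^{(k+1)/2}$, which gives the lower bound.

A Euclidean cap has height $\delta$ and radius at most $\sqrt{2\delta}$, so it matches this lower bound. For $\ell_1$ and $\ell_\infty$, choose $u$ exposing a facet of $\mathcal A^*$. Then $C_u$ contains a fraction $1-(1-\delta)^k\ge\delta$ of the cone over that facet. ∎

### A.2 Proof of Lemma 5.1

Let $\zeta=\max_q\|z_q-z_q'\|$ and $D_t=\|a_t-b_t\|$. Choose $q$ from Definition 4.1 for $(x_t,a_{t-1},b_{t-1})$. By (2),
$$D_t\le\|a_t-z_q\|+\zeta+\|z_q'-b_t\|\le\gamma\max\{D_{t-1},\varepsilon\}+\varepsilon/H+\zeta.$$
Thus $e_t=(D_t-\varepsilon)_+$ satisfies $e_0=0$ and $e_t\le\gamma e_{t-1}+\varepsilon/H+\zeta$. Summing gives $e_t\le\varepsilon+H\zeta$. ∎

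### A.3 A Local Norm

The same norm determines the spacing of the fence and of the stored bits. This is why the upper and lower bounds match.

Fix a unit vector $u$, and let $\phi+E$ be the John ellipsoid of $C_u$. Define
$$|w|_u=\max_{\psi\in E}\psi(w),\qquad \|(x,w)\|_u=\delta^{1-1/p}\|x\|+|w|_u.$$

**Lemma A.1.**

(a) $|\phi(w)|+|w|_u\le\|w\|$ for all $w$.

(b) If $\|(x,w)\|_u\le\delta/(8k)$, then $\|x\|\le1/8$, $\|w\|\le1/2$, and
$$\|(x,u+w)\|+\|(x,u-w)\|\le2+2\delta.\tag{3}$$
For Euclidean actions, (3) also holds whenever $\|x\|\le\delta^{1/p}/8$ and $\|w\|\le\sqrt\delta/2$.

(c) $|u|_u\le\delta/2$ and $\phi(u)\ge\max\{1-\delta,1/(3k)\}$. For Euclidean actions, $\ker\phi=u^\perp$.

(d) For $\rho>0$,
$$\frac{\operatorname{vol}\{s:\|s\|_u\le\rho\delta\}}{\operatorname{vol}(\mathcal X\times\mathcal A)}\asymp\rho^d\delta^{m/p+k}\,\frac{\operatorname{vol}\mathcal A^*}{\operatorname{vol}C_u}.$$

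*Proof.* (a) Evaluate the members of $\phi+E\subseteq\mathcal A^*$ at $\pm w$.

(b) We first show that
$$|w|_u\le\delta/(2k)\quad\Longrightarrow\quad\|u+w\|+\|u-w\|\le2+\delta.\tag{4}$$
Take any $\psi,\psi'\in\mathcal A^*$, and choose $f\in\mathcal A^*$ with $f(u)=1$. Put
$$\tau=\max\{1,\ (1-\psi(u))/\delta,\ (1-\psi'(u))/\delta\}.$$
Both $f+(\psi-f)/\tau$ and $f+(\psi'-f)/\tau$ lie in $C_u\subseteq\phi+kE$. Hence $(\psi-\psi')(w)\le2k\tau|w|_u\le\tau\delta$, and
$$\psi(u+w)+\psi'(u-w)\le\psi(u)+\psi'(u)+\tau\delta.$$
The right side is at most $2+\delta$ if $\tau=1$, and at most $2$ otherwise. This proves (4).

The conclusion of (4) forces $\|w\|\le3/2$. By homogeneity,
$$\|w\|\le3k|w|_u/\delta\qquad\text{for all }w.\tag{5}$$

Under either hypothesis of (b), we now have $\|x\|\le\delta^{1/p}/8$, $\|w\|\le1/2$, and $\|u+w\|+\|u-w\|\le2+\delta$. Under the Euclidean hypothesis, the last bound follows from $\|u+w\|+\|u-w\|\le2\sqrt{1+\|w\|^2}$.

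Let $\nu=\|u\pm w\|\in[1/2,3/2]$. For finite $p$,
$$\|(x,u\pm w)\|\le\nu\big(1+(\|x\|/\nu)^p\big)\le\nu+\delta/2.$$
For $p=\infty$ this norm equals $\nu$. Adding the two signs gives (3).

(c) Since $\phi+E\subseteq C_u$, both $\phi(u)\pm|u|_u$ lie in $[1-\delta,1]$. This gives $|u|_u\le\delta/2$. With (5), it also gives $\phi(u)\ge1-\delta+\delta/(3k)$. In the Euclidean case, uniqueness makes $\phi$ invariant under the isometry that fixes $u$ and negates $u^\perp$.

(d) The unit ball of $|\cdot|_u$ is the polar ellipsoid $E^\circ$, and $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ depends only on $k$. John's theorem gives $\operatorname{vol}E\asymp\operatorname{vol}C_u$ and $\operatorname{vol}\mathcal A\cdot\operatorname{vol}\mathcal A^*\asymp1$. The ball in (d) lies between $\rho\delta^{1/p}\mathcal X\times\rho\delta E^\circ$ and the copy of that set scaled by $1/2$. ∎

### A.4 Proof of Lemma 5.2 and Corollary 5.3

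Put $h=\varepsilon/13$. It suffices to find $Q$ such that, whenever $\|a-b\|\ge3h$, some $q\in Q$ satisfies
$$\|(x,a)-q\|+\|q-(x,b)\|\le\|a-b\|+2h\delta.\tag{6}$$
Indeed, if $\|a-b\|<3h$, apply (6) to $a$ and a point of $\mathcal A$ at distance $3h$ from it. This gives $q$ within $5h$ of $(x,a)$, and hence within $8h$ of $(x,b)$. The sum is at most $\varepsilon$.

So let $\|a-b\|\ge3h$. Let $u$ be the unit direction of the segment $[a,b]$, and let $a^\circ$ lie in its middle third. Both $a^\circ\pm hu$ lie on the segment. By the triangle inequality, (6) holds for every
$$q=(x,a^\circ)+h(x',w)\quad\text{such that }(x',w)\text{ satisfies (3)}.\tag{7}$$

*General action norms.* By Lemma A.1(b) and (d), the points (7) include a convex subset of $2(\mathcal X\times\mathcal A)$ of relative volume at least $c/N$. Its John ellipsoid has comparable volume. The Haussler–Welzl theorem gives $O(N\log(2+N))$ points that meet all these ellipsoids. Since $N\le(H/\varepsilon)^d$, this is $O(N\log(H/\varepsilon))$.

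*Euclidean actions.* Consider the $O(1/h)$ slices of $\mathcal A$ on which some coordinate is an integer multiple of $h/\sqrt k$. The middle third of $[a,b]$ has length at least $h$, so we can choose $a^\circ$ on a slice.

Take an $(h\sqrt\delta/2)$-net of each slice. Let $Q$ be the product of an $(h\delta^{1/p}/8)$-net of $\mathcal X$ with the union of these nets. By Lemma A.1(b), $Q$ contains a point of the form (7). Its size is
$$O\big(\varepsilon^{-m}H^{m/p}\cdot\varepsilon^{-1}\cdot(\sqrt H/\varepsilon)^{k-1}\big)=O(N).$$

*The corollary.* For $\pi\in\Pi$ and $q\in Q$, we have $\|\pi(q)\|\le\|\pi(0)\|+\|q\|\le5$. Partition $5\mathcal A$ into $O((H/\varepsilon)^k)$ pieces of diameter at most $\varepsilon/H$. Group the policies according to the pieces containing their values on $Q$, and apply Lemma 5.1. ∎

### A.5 Proof of Lemma 5.4

For use in Theorem 5.7, we allow any $H_0\in[1,H]$. In this subsection $\delta=1/H_0$, and caps and local norms refer to this $\delta$. The lemma is the case $H_0=H$.

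Put $\ell=k+1$, $K=3840\,\ell\,6^\ell$ and $r=K\varepsilon\delta$. Assume $K\varepsilon\le1/8$. A constant $c_0\le1/(24k)$, depending only on $k$, is fixed in Step 3.

Choose $u$ whose cap has at least half the supremal volume, and take $\phi$ from Section A.3. Write each action as $a=vu+w$ with $w\in W=\ker\phi$. Lemma A.1(c) gives $|v|\le3k\|a\|$ and $\|w\|\le4k\|a\|$.

**Step 1: storage sites.** Let $s_j=(x^j,a^j)$, $j=1,\dots,M$, be a maximal subset of $c_0(\mathcal X\times\mathcal A)$ with pairwise $\|\cdot\|_u$-distances above $4r$. The balls of radius $4r$ around these points cover that set. So Lemma A.1(d) gives
$$M\ge cN(\varepsilon,H_0),$$
and $M\ge2$ for small $\varepsilon_0$. Define
$$\chi_j(s)=\min\{r,\ (2r-\|s-s_j\|_u)_+\}.$$
These bumps are 1-Lipschitz for $\|\cdot\|_u$ and have disjoint supports. On each support, $\|x\|\le c_0+2K\varepsilon<1/2$.

**Step 2: the policies.** Take an Auerbach basis $b_1,\dots,b_{k-1}$ of $W$, that is, unit vectors whose coordinate functionals have norm one. Choose a curve $(e,\eta):[0,\infty)\to W\times\mathbb R$ with these properties:

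- both components are 1-Lipschitz and vanish outside $[1/2,1]$;
- its image is the union of the $k$ segments $\{(\lambda b_i,0)\}$ and $\{(0,\lambda)\}$, $|\lambda|\le1/(8k)$.

This is possible because a round trip from the origin covering one segment has length $1/(2k)$. With "clip" denoting truncation to $[-1/2,1/2]$, define
$$\begin{aligned}
g_\theta(x,a)&=\tfrac\delta4\eta(\|x\|)+\tfrac14\textstyle\sum_j\theta_j\chi_j(x,a),\\
F_\theta(x,a)&=\operatorname{clip}\big((1-\tfrac\delta2)\phi(a)+g_\theta(x,a)\big),\\
G(x,a)&=\phi(a)u+e(\|x\|),\\
\pi_\theta(x,a)&=\tfrac\gamma3\big(a+G(x,a)+F_\theta(x,a)\,u\big).
\end{aligned}$$

The map $G$ is 1-Lipschitz in each regular geometry. For $p=1$, use the triangle inequality. For Euclidean actions and $p\le2$, use $W\perp u$. For $k=1$, we have $e=0$.

The sum of the bumps equals their maximum, so $g_\theta$ is $\frac12$-Lipschitz for $\|\cdot\|_u$. Let $p'$ be the conjugate exponent of $p$. For two states differing by $(x,a)$, the values of $F_\theta$ differ by at most
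$$(1-\tfrac\delta2)|\phi(a)|+\tfrac12|a|_u+\tfrac12\delta^{1/p'}\|x\|
\le(1-\tfrac\delta2)\|a\|+(\tfrac\delta2)^{1/p'}\|x\|\le\|(x,a)\|.$$
The first inequality uses Lemma A.1(a), and the second is Hölder's.

Thus $\pi_\theta$ is $\gamma$-Lipschitz. On $\mathcal X\times\mathcal A$ its norm is at most $\frac13(1+\frac98+\frac12)<1$, so $\pi_\theta\in\Pi$. Property 1 holds because the supports are disjoint.

While clipping is inactive, a roll-out obeys
$$w_t=\tfrac\gamma3\big(w_{t-1}+e(\|x_t\|)\big),\qquad v_t=\mu v_{t-1}+\tfrac\gamma3g_\theta(x_t,a_{t-1}),\tag{8}$$
where $\mu=\frac\gamma3\big(1+(2-\frac\delta2)\phi(u)\big)$. Using $1-\delta\le\phi(u)\le1$ and $1-\gamma\le\delta$, we get
$$\max\{1/6,\ 1-2\delta\}\le\mu\le1-\delta/6.\tag{9}$$

**Step 3: steering.** Call the roll-out for $\theta=0$ *nominal*. A *round* consists of $\ell$ steps.

- The first step is either a *read of site $j$* or *idle*. A read uses context $x^j$ and is allowed only when the nominal action is $a^j$. An idle step uses a context of norm $1/2$. In both cases $e=\eta=0$.
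- The next $k-1$ steps use contexts giving $(e,\eta)=(\lambda_ib_i,0)$, for $i=1,\dots,k-1$.
- The last step uses a context giving $(e,\eta)=(0,\lambda)$.

All contexts other than reads have norm in $[1/2,1]$.

We claim that one round can move the nominal action from $a=vu+w$ to $a'=v'u+w'$ whenever $a,a'\in c_0\mathcal A$ and $\|a-a'\|\le2c_0\delta$. By (8), we must solve
$$w'=(\gamma/3)^\ell w+\sum_i(\gamma/3)^{\ell-i}\lambda_ib_i,\qquad v'=\mu^\ell v+\gamma\delta\lambda/12.$$
The solutions satisfy
$$|\lambda_i|\le8k\,6^\ell c_0,\qquad|\lambda|\le\frac{24}\delta\big(|v'-v|+2\ell\delta|v|\big)\le144k(\ell+1)c_0.$$
Fix $c_0$ so that both bounds are at most $1/(8k)$. The nominal $v_t$ decays until the last step and then equals $v'$. Hence $|v_t|\le3kc_0\le1/8$ throughout, and clipping is inactive. This proves the claim.

**Step 4: accumulation.** Consider an episode made of such rounds, with the last one possibly truncated. We claim that the roll-out of $\pi_\theta$ is
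$$a_t^\theta=a_t^0+u\sum_j\theta_j\Delta_t^j,\qquad\Delta_t^j=\frac{\gamma r}{12}\sum_{\substack{\tau\le t\\ \tau\text{ a read of }j}}\mu^{t-\tau}.\tag{10}$$
By (9),
$$\sum_j\Delta_t^j\le\frac r{2\delta}=\frac{K\varepsilon}2\le\frac1{16}.\tag{11}$$

Assume (10) at time $t-1$. At a read of $j$, the state is within $\frac r{2\delta}|u|_u\le r/4$ of $s_j$ in the local norm. So $\chi_j=r$ there, and the other bumps vanish. At every other step $\|x_t\|\ge1/2$, and all bumps vanish. In either case the argument of the clip has absolute value at most $\frac18+\frac1{16}+\frac1{32}+\frac r4<\frac12$. Equation (8) then gives (10) at time $t$.

Now suppose that consecutive rounds reading $j$ start at time $t_0+1$. Let $t$ lie in this run, with $t-t_0\ge H_0/2$. Assign each time in $(t_0,t]$ to the most recent read, which is fewer than $\ell$ steps earlier. Since $\mu^i\ge1/2$ for $0\le i\le H_0/4$,
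$$\Delta_t^j\ge\frac r{24}\cdot\frac{6^{-\ell}}\ell\sum_{0\le i<t-t_0}\mu^i\ge\frac r{24}\cdot\frac{6^{-\ell}}\ell\cdot\frac{H_0}8=20\varepsilon.\tag{12}$$

Finally, let $\omega_j$ start at $a^j$, with every round reading $j$ and returning the nominal action to $a^j$. Since $H\le T$, equations (10) and (12) give properties 2 and 3. ∎

### A.6 Proof of Theorem 5.5 and Corollary 5.6

For the upper bounds, accuracy $O(\varepsilon)$ suffices, because rescaling $\varepsilon$ changes only constants.

**Demonstrations, upper bound.** Draw $n+1$ demonstrations. Let $K_i$ be the closed convex set of $z$ respected by the $i$th, and let $\hat z$ be computed from all of them. The convex set
$$J=\{z\in Z:|z|_2<|\hat z|_2\}$$
does not meet $\bigcap_iK_i$, whereas all the $K_i$ contain $\pi^*|_Q$. By Helly's theorem in dimension $k|Q|$, there is a set $I$ of at most $k|Q|$ indices with $J\cap\bigcap_{i\in I}K_i=\varnothing$.

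Deleting a demonstration $i\notin I$ therefore leaves the optimal norm unchanged. By uniqueness, it leaves the solution $\hat z\in K_i$ unchanged. By exchangeability, a fresh demonstration fails to respect the solution computed from $n$ others with probability at most $k|Q|/(n+1)$.

The learner's roll-out always respects its solution. Lemma 5.1 now gives
$$\Pr[D_\omega(\hat\pi,\pi^*)>2\varepsilon]\le\frac{k|Q|}{n+1},$$
and Lemma 5.2 bounds $|Q|$.

**Queries, upper bound.** Query every point of $Q$ and output any consistent member of $\Pi$. Apply Lemmas 5.1 and 5.2.

**Agnostic data, upper bound.** The loss on one example lies in $[0,2]$, and it changes by at most $D_\omega(\pi,\pi')$ between two policies. By Corollary 5.3 and $d\ge2$, the uniform covering numbers of the loss class satisfy, for $\varepsilon\le\rho\le2$,
$$\log\mathcal N(\rho)\le CN(\varepsilon/\rho)^2\log^2(H/\varepsilon).$$
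Let $L_n$ be the empirical loss. Symmetrization and the entropy integral of Dudley (1967) give
$$\mathbb E\sup_\Pi|L_n-L|\le C\varepsilon+\frac C{\sqrt n}\int_\varepsilon^2\sqrt{1+\log\mathcal N(\rho)}\,d\rho\le C\varepsilon+C\varepsilon\sqrt{\frac Nn}\log^2(H/\varepsilon).$$
So empirical minimization has expected excess loss $O(\varepsilon)$ once $n\ge N\log^4(H/\varepsilon)$.

**Lower bounds.** Use Lemma 5.4 with uniformly random $\theta$. If $\theta_j$ has not been observed, any prediction on $\omega_j$ has maximum error above $\varepsilon$ with probability at least $1/2$. Its expected error at each $t\ge T/2$ is at least $10\varepsilon$.

- *Queries.* Fewer than $M$ queries leave a bit unobserved, even when they are adaptive. The success probability is then at most $1/2$.
- *Demonstrations.* Give $\omega_1$ probability $1-8\alpha$, and divide the rest equally among the other episodes. If $n\le(M-1)/(16\alpha)$, the test episode is unseen with probability at least $4\alpha$. The failure probability is then at least $2\alpha$.
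- *Agnostic data.* Draw $\omega_j$ uniformly and label it by $\pi_\theta$, so that $\inf_\Pi L=0$. If $n\le M/2$, the expected loss is at least $\frac12\cdot\frac12\cdot10\varepsilon>\varepsilon$.

**The corollary.** Choose a representative of each cell in Corollary 5.3. Call it bad if it is more than $3\varepsilon$ from the expert with probability above $\alpha$. A bad representative stays within $3\varepsilon$ on all $n$ demonstrations with probability at most $e^{-\alpha n}$. By a union bound, with probability at least $1-\rho$ no bad representative does so.

On that event, the representative of any consistent $\hat\pi$ is not bad. Hence $\Pr_\omega[D_\omega(\hat\pi,\pi^*)>6\varepsilon]\le\alpha$. ∎

### A.7 Proof of Theorem 5.7

Put $\varepsilon=\varepsilon_T$, $H_0=\min\{H,\varepsilon^{-2}\}$ and $B=\lceil\varepsilon^{-2}\rceil$. The definition of $\varepsilon_T$ gives
$$N(\varepsilon,H_0)\asymp\varepsilon^{-d}H_0^\beta=T\varepsilon^2\ge\sqrt T.\tag{13}$$
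For large $T$, we also have $\varepsilon\le\varepsilon_0$.

**Upper bound.** We build a finite set $\mathcal E$ of causal predictors, one of which stays within $4\varepsilon$ of the expert.

If $H\le\varepsilon^{-2}$, use one policy from each cell of Corollary 5.3. Otherwise, divide time into windows of length $B$. A predictor then consists of a representative policy for horizon $B$, together with a restart action for each window from an $\varepsilon$-net of $\mathcal A$. The correct representative contributes error at most $3\varepsilon$. The correct restart adds at most $\varepsilon$, by non-expansiveness.

In both cases, (13) gives $\log|\mathcal E|=O(T\varepsilon^2\log T)$.

Place a uniform prior on $\mathcal E$, use the Gaussian likelihood, and predict the posterior mean $b_t$. Let $\nu_t$ be the predictive law of $y_t$. The chain rule for relative entropy and comparison with the best predictor give
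$$\sum_t\mathbb E\,\mathrm{KL}\big(\mathcal N(a_t,I)\,\|\,\nu_t\big)\le\log|\mathcal E|+8T\varepsilon^2.$$

All predictors take values in the unit ball. Hoeffding's lemma therefore gives $\log\mathbb E_{\nu_t}e^{\langle\lambda,y-b_t\rangle}\le\|\lambda\|^2$ for every $\lambda\in\mathbb R^k$. By the variational formula for relative entropy, the $t$th divergence is at least
$$\sup_\lambda\big(\langle\lambda,a_t-b_t\rangle-\|\lambda\|^2\big)=\tfrac14\|a_t-b_t\|^2.$$
Thus $R_T=O(\varepsilon^2\log T)$.

**Lower bound.** Use the construction of Section A.5 with parameter $H_0$. By (13), it has $M\ge cT\varepsilon^2$ sites. Visit the first
$$M'=\min\{M,\lfloor T/(2\ell B)\rfloor\}\ge cT\varepsilon^2$$
of them in order. At each site spend $B$ reading rounds. Then spend $B$ idle rounds moving the nominal action along a straight line to the next site. Step 3 permits this because $B\ge H_0$. Fill the remaining time with idle rounds.

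Draw $\theta$ uniformly. By (9), (10) and (11), flipping $\theta_j$ shifts the mean of the entire observation sequence by squared length
$$\sum_t(\Delta_t^j)^2\le\Big(\max_t\Delta^j_t\Big)\sum_t\Delta_t^j\le\frac{K\varepsilon}2\cdot\frac{BK\varepsilon}2\le\frac{K^2}2.$$
Even given all other bits and all observations, determining $\theta_j$ is a test between two standard Gaussians whose means are a bounded distance apart. Its expected posterior variance is therefore at least a positive constant. By (10), every learner has $\mathbb E\|b_t-a_t\|^2\ge c(\Delta_t^j)^2$ for all $t$ and all $j\le M'$.

By (12), the reading run of site $j$ contains at least $B$ times with $\Delta_t^j\ge20\varepsilon$. These runs are disjoint, so
$$R_T\ge c\,M'B\varepsilon^2/T\ge c\varepsilon^2.\qquad∎$$
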